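# Lasso-like Algorithms Reduce to the Standard Lasso at Fixed Accuracy under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified robust regression model of Yang & Xu (2013) contains the group, overlapping group, fused and generalized Lasso, and all sums of their regularizers. We determine its statistical power, up to logarithmic factors, at fixed accuracy and under Gaussian design with arbitrary covariance. For every uncertainty set of the model in dimension $m$, however many groups and transforms it uses, there are $O(m\log m)$ linear features on which the standard Lasso learns every regressor that the uncertainty set learns. The features depend only on the set and the covariance. For any fixed additional error, the sample size grows by a factor $O(\log m)$ for the $\ell_p$ loss with $p\ge2$, and $O(\log^2m)$ for every $p$. Consequently, under isotropic design, every uncertainty set of the model needs $m/\mathrm{polylog}(m)$ samples to learn rank-one matrices with $m$ entries. We also show that exact recovery does not transfer, and that our bound on the additional error in the noiseless case is sharp up to logarithmic factors.

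## 1. Introduction

This paper asks how much can be gained by replacing the standard Lasso with a Lasso-like algorithm. The setting is linear regression, where a regressor $\beta^*\in\mathbb R^m$ is estimated from a design $X\in\mathbb R^{n\times m}$ and a response $y\approx X\beta^*$. When $n$ is smaller than $m$, an algorithm must exploit some structure of $\beta^*$. The Lasso exploits sparsity, and its many variants target groups, piecewise constant profiles and other sparse-like structures.

Xu et al. (2010) identified the Lasso with regression that is robust to feature-wise disturbance of $X$. Yang & Xu (2013) placed the variants in one robust model, whose uncertainty sets are built from any number of linear transforms and overlapping groups. They sought a common explanation for the success of these algorithms, and hoped that designing uncertainty sets would lead to better ones. Their model has unboundedly many parameters, so it is not clear what limits it.

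We show that, under Gaussian design and at fixed accuracy, the common explanation is ordinary sparsity. Every regressor that a given uncertainty set learns from $n$ samples is close to a combination of $O(m\log m)$ fixed atoms, with coefficients of $\ell_1$-norm $O(\sqrt n)$ when $p\ge2$ (Theorem 4). Suppose the uncertainty set reaches error $\varepsilon$, the noise level is $\sigma$, and the response has variance at most one. Then the standard Lasso on these atoms, given $n'\ge Cn\log m$ samples, reaches error
$$\varepsilon+O\big(\eta+\sqrt{\sigma\eta}\big),\qquad \eta=\sqrt{n\log m/n'}$$
(Theorem 5). For $p<2$, at most one more logarithm is lost. The Gaussian-width rate over a ball of the regularizer transfers with only logarithmic loss, however small that rate is (Theorem 6).

The reduction also shows what no design within the model can achieve. Under isotropic design, nearly $m$ samples are needed for rank-one matrices, and for a suitable list of only $O(m\log m)$ regressors (Corollaries 1 and 2). Finally, the restriction to fixed accuracy is necessary (Theorem 7).

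The closest earlier work compares analysis and synthesis priors. Elad et al. (2007) showed that a generalized Lasso is exactly a Lasso over a dictionary that can be exponentially large. Small dictionaries were known in special cases, notably Haar wavelets for total variation in the plane (Cohen et al., 1999; Needell & Ward, 2013). Unified upper bounds exist for decomposable regularizers (Negahban et al., 2012) and for the generalized Lasso (Genzel et al., 2021), but they give sufficient conditions for success, whereas we start from success and deduce structure. Kelner et al. (2021; 2023) studied the Lasso on transformed features for sparse regression with correlated designs. Fawzi (2021) proved that polytopes of small extension complexity containing the density matrices cannot match their Gaussian width, which is the nearest precedent for Corollary 1. To our knowledge, no reduction to a near-linear dictionary was known even for an arbitrary generalized Lasso. Our proof uses factorization through $L_1$, a method from Banach space theory (Gordon & Lewis, 1974; Pisier, 1986).

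**Notations.** We assume $m\ge2$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. An unmarked $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_p$ applied to a matrix is the entrywise norm. The orthogonal projection onto $V$ is $P_V$. The vectors $g,h,\xi$ and the matrix $G$ have independent standard normal entries. A *dictionary* is a matrix whose columns, called *atoms*, have norm at most one. We fix a covariance matrix $\Sigma$, possibly singular, and put $A=\Sigma^{1/2}$.

## 2. Reduction Framework

This section proves the geometric statement on which the paper rests. Modulo a subspace of small dimension, the ball of a Lasso-like regularizer fits inside an $\ell_1$ ball with few vertices.

### 2.1. Preliminary

For $1\le p\le\infty$ and a compact set $U\subset\mathbb R^{n\times m}$, robust regression is the problem
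$$\min_{\beta}\ \max_{\Delta\in U}\|y-(X+\Delta)\beta\|_p. \tag{1}$$
We associate with $U$ the seminorm $R(\beta)=\max_{\Delta\in U}\|\Delta\beta\|_p$. The unified model consists of the sets
$$U=\Big\{\sum_{i=1}^t\Delta^{(i)}W_i\ :\ \|\Delta^{(i)}_J\|_p\le c_J\ \text{ for all } i \text{ and all } J\in\mathcal G_i\Big\}. \tag{2}$$
Here $W_i\in\mathbb R^{m\times m}$, each $\mathcal G_i$ is a family of possibly overlapping groups covering $\{1,\dots,m\}$, and $\Delta_J$ consists of the columns in $J$.

**Theorem 1 (Yang & Xu, 2013).** *For the set (2), the maximum in (1) equals $\|y-X\beta\|_p+R(\beta)$, and*
$$R(\beta)=\sum_{i=1}^tf_i(W_i\beta),\qquad f_i(x)=\max\{\alpha^\top x:\|\alpha_J\|_p\le c_J\text{ for all }J\in\mathcal G_i\}.$$

We use three known tools.

*Sparsification* (Talagrand, 1990). For every matrix $B$ with $m$ columns, there is a matrix $D$ with at most $Cm\log m$ rows such that $\|B\beta\|_1\le\|D\beta\|_1\le2\|B\beta\|_1$ for all $\beta$.

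*Gaussian comparison* (Gordon, 1985, in the form of Thrampoulidis et al., 2015). For compact sets $S,S'$, a continuous function $\psi$ and a real number $x$,
$$\mathbb P\Big(\min_{u\in S}\max_{z\in S'}z^\top Gu+\psi(u)<x\Big)\le2\,\mathbb P\Big(\min_{u\in S}\max_{z\in S'}\|u\|g^\top z+\|z\|h^\top u+\psi(u)\le x\Big). \tag{3}$$

*Gaussian concentration.* An $L$-Lipschitz function of $g$ has variance at most $L^2$, and exceeds its mean by $sL$ with probability at most $e^{-s^2/2}$. A seminorm $f$ with Lipschitz constant $L$ dominates a linear functional of norm $L$, so $L\le\sqrt{\pi/2}\,\mathbb Ef(g)$. Therefore
$$\mathbb Ef(g)^2\le3\,(\mathbb Ef(g))^2. \tag{4}$$

### 2.2. Main Results

Only one property of the regularizers in Theorem 1 will matter. A seminorm is *absolute* if it is unchanged by sign changes of the coordinates. Such a seminorm is monotone in the absolute values of the coordinates.

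**Definition 1.** Let $\kappa\ge1$. A seminorm $R$ is *$\kappa$-regular* if $R(\beta)=f(W\beta)$ for a matrix $W$ and an absolute seminorm $f$ satisfying
$$\mathbb Ef(\zeta)\le\kappa f(\operatorname{sd}\zeta) \tag{5}$$
for every centered Gaussian vector $\zeta$. Here $\operatorname{sd}\zeta$ is the vector of coordinatewise standard deviations.

The next lemma is an instance of Maurey's form of the Khintchine inequality. Its constant depends neither on $t$ nor on the groups.

**Lemma 1.** *Every absolute seminorm on $\mathbb R^M$ satisfies (5) with $\kappa=\sqrt{2\log(2M)}$. The seminorm of the set (2) is $\kappa$-regular with $\kappa=1$ if $p\ge2$, and with $\kappa^2=\min\{p/(p-1),\,2\log(2m)\}$ if $p<2$.*

*Proof.* Let $Z$ be the maximum of $|\zeta_j|/\operatorname{sd}\zeta_j$ over the nondegenerate coordinates. Then $f(\zeta)\le Zf(\operatorname{sd}\zeta)$ and $\mathbb EZ\le\sqrt{2\log(2M)}$. This proves the first claim.

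Inequality (5) is preserved by sums, so it remains to treat a single $f_i$. Let $q$ be the exponent conjugate to $p$. Let $\alpha(\zeta)$ be a measurable maximizer in the definition of $f_i(\zeta)$, and set $a_j=\|\alpha_j(\zeta)\|_{L_p}$. Then $\|a_J\|_p\le c_J$ for every group. By Hölder's inequality,
$$\mathbb Ef_i(\zeta)\le\sum_ja_j\|\zeta_j\|_{L_q}=\|g_1\|_{L_q}\sum_ja_j\operatorname{sd}\zeta_j\le\|g_1\|_{L_q}\,f_i(\operatorname{sd}\zeta).$$
The factor $\|g_1\|_{L_q}$ is at most $1$ for $q\le2$, and at most $\sqrt q$ otherwise. The alternative bound is the first claim with $M=m$. □

The usual measure of the statistical complexity of $R$ is the local Gaussian width
$$\omega(\rho,r)=\mathbb E\sup\{g^\top A\beta:\ R(\beta)\le\rho,\ \|A\beta\|\le r\}.$$

**Theorem 2.** *Let $R$ be $\kappa$-regular, let $\rho,r>0$, and put $\omega=\omega(\rho,r)$. There are a subspace $V\subset\operatorname{range}A$ with $\dim V\le36\omega^2/r^2$, a dictionary $H$ of at most $Cm\log m$ atoms in $\operatorname{range}A$, and a matrix $D$, such that for all $\beta$,*
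$$A\beta=P_VA\beta+HD\beta,\qquad\|D\beta\|_1\le12\kappa\omega\,R(\beta)/\rho.$$

*Proof.* We first test the width against linear maps. Let $M(g)$ be the supremum in the definition of $\omega$, and let $Q(\beta)=R(\beta)/\rho+\|A\beta\|/r$. By homogeneity, $g^\top A\beta\le M(g)Q(\beta)$ for all $\beta$. Substitute $\beta=Tg$, where $T\in\mathbb R^{m\times m}$. The Cauchy–Schwarz inequality and (4) give
$$\operatorname{tr}(AT)\le\mathbb E\,M(g)Q(Tg)\le3\omega\,\mathbb EQ(Tg).$$
Write $f(x)=\max_{a\in\mathcal A}\sum_ja_j|x_j|$, where $\mathcal A$ is the nonnegative part of the dual ball of $f$. This set is compact and convex. Let $w_j^\top$ be the rows of $W$. Applying (5) to $\zeta=WTg$ yields
$$\operatorname{tr}(AT)\le\max_{a\in\mathcal A}\Big\{\frac{3\kappa\omega}{\rho}\sum_ja_j\|T^\top w_j\|+\frac{3\omega}{r}\|AT\|_F\Big\}. \tag{6}$$

Next we remove the groups. The expression in braces, minus $\operatorname{tr}(AT)$, is affine in $a$ and convex in $T$. By the minimax theorem, one fixed $a\in\mathcal A$ satisfies the inequality in (6) for all $T$. Put
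$$R_0(\beta)=\frac{3\kappa\omega}{\rho}\sum_ja_j|w_j^\top\beta|\le\frac{3\kappa\omega}{\rho}R(\beta).$$

We then reduce the number of terms. Sparsification gives a matrix $D_0$, with at most $Cm\log m$ rows $d_l^\top$, such that $R_0(\beta)\le\|D_0\beta\|_1\le2R_0(\beta)$. Average the left inequality over $\beta=Tg$, using $\mathbb E|d^\top Tg|=\sqrt{2/\pi}\,\|T^\top d\|$. We obtain
$$\operatorname{tr}(AT)\le\sum_l\|T^\top d_l\|+\frac{3\omega}{r}\|AT\|_F\qquad\text{for all }T.$$
Under the pairing $(B,T)\mapsto\operatorname{tr}(BT)$, the right side is the support function of the compact convex set
$$\{H_0D_0+FA:\ H_0\text{ is a dictionary},\ \|F\|_F\le3\omega/r\}.$$
Hence $A=H_0D_0+FA$ for some such $H_0$ and $F$.

Finally, split the singular value decomposition of $F$ as $F_1+F_2$, where $F_1$ carries the singular values larger than $1/2$. Then $\operatorname{rank}F_1\le36\omega^2/r^2$, and $Z=(I-F_2)^{-1}$ has operator norm at most $2$. Moreover,
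$$A=ZH_0D_0+ZF_1A.$$
Let $\Pi$ project orthogonally onto $\operatorname{range}A$, and let $V=\operatorname{range}(\Pi ZF_1)$. Multiplying on the left by $\Pi-P_V$ removes the last term. The theorem follows with $H=\frac12(\Pi-P_V)ZH_0$ and $D=2D_0$. □

**Remark.** Error bounds for total variation and trend filtering are often proved by projecting out a subspace and bounding the columns of a pseudoinverse (Hütter & Rigollet, 2016; Wang et al., 2016). Theorem 2 shows that an argument of this form, with suitably chosen $V$, $D$ and $H$, recovers the width of every Lasso-like regularizer up to a factor $O(\kappa\sqrt{\log m})$.

## 3. General Uncertainty Sets

The reduction does not need an exact equivalence between robustness and regularization. Call $U$ *$\kappa$-regular* if it is compact, $U=-U$, and its seminorm $R$ is $\kappa$-regular.

**Theorem 3.** *Let $\mathcal D\subset\mathbb R^{n\times tm}$ be compact and invariant under changing the sign of any column. Then*
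$$U=\Big\{\sum_{i=1}^t\Delta^{(i)}W_i:\ (\Delta^{(1)},\dots,\Delta^{(t)})\in\mathcal D\Big\}$$
*is $\kappa$-regular with $\kappa=\sqrt{2\log(2tm)}$.*

*Proof.* Let $W$ stack the matrices $W_i$. Then $R(\beta)=f(W\beta)$, where $f(x)=\max_{\Delta\in\mathcal D}\|\Delta x\|_p$ is absolute. Apply Lemma 1. □

This covers the coupled budgets in Section 3 of Yang & Xu (2013), when the set of budgets is compact. It also covers row-wise and entrywise $\ell_q$ constraints. For all these sets, the following observation replaces Theorem 1.

**Lemma 2.** *Let $U=-U$ be compact, and let $\lambda>0$. Problem (1) with the set $\lambda U$ has a solution. Every solution $\hat\beta$ satisfies $R(\hat\beta)\le R(\beta)$ for all $\beta$ with $X\beta=y$.*

*Proof.* By symmetry and the triangle inequality, the objective is at least $\max\{\|y-X\beta\|_p,\lambda R(\beta)\}$. It is invariant under translation by $\ker X\cap\ker R$ and coercive modulo this subspace, so the minimum is attained. When $X\beta=y$, the objective equals $\lambda R(\beta)$. □

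## 4. Sparsity

From now on the data follow the model
$$X=GA,\qquad y=X\beta^*+\sigma\xi,$$
with $G$ and $\xi$ independent. The *error* of $\beta$ is $\|A(\beta-\beta^*)\|$, the square root of its excess prediction risk. We call $(\beta^*,\sigma)$ *normalized* if $\|A\beta^*\|^2+\sigma^2\le1$.

**Definition 2.** A set $U\subset\mathbb R^{n\times m}$ *learns $(\beta^*,\sigma)$ to accuracy $\varepsilon$* if, with probability at least $1/2$, there is a $\lambda>0$ for which every solution of (1) with $\lambda U$ has error at most $\varepsilon$.

The scale $\lambda$ may depend on the data and on $\beta^*$, so every rule for tuning it is covered.

**Theorem 4.** *Let $U\subset\mathbb R^{n\times m}$ be $\kappa$-regular. There is a factorization $A=HD$, where $H$ is a dictionary of at most $N_0=\lceil Cm\log m\rceil$ atoms in $\operatorname{range}A$, such that the following hold for every normalized $(\beta^*,\sigma)$.*

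*(a) Suppose $\dim(A\ker R)\le n$. With probability at least $1-3e^{-2n}$, every solution $\hat\beta$ of (1), with every multiple $\lambda U$, satisfies*
$$\|D\hat\beta\|_1\le42\sqrt n\,\big(2\kappa+\|A\hat\beta\|\big).$$

*(b) If $U$ learns $(\beta^*,\sigma)$ to accuracy $\varepsilon\le1$, then some $\beta^\circ$ has error at most $\varepsilon$ and $\|D\beta^\circ\|_1\le168\kappa\sqrt n$.*

*Proof.* Suppose first that $\dim(A\ker R)>n$. Then some $v\in\ker R$ has $Xv=0$ and $Av\ne0$. Adding multiples of $v$ to a solution gives solutions of arbitrarily large error. Nothing is learned, and any factorization through an orthonormal basis of $\operatorname{range}A$ will do. Assume henceforth that $\dim(A\ker R)\le n$.

If $\omega(\rho,1)<7\sqrt n$ for all $\rho$, then taking $\rho$ large and using (4) gives $\operatorname{rank}A\le147n$. An orthonormal basis $H$ of $\operatorname{range}A$, with $D=H^\top A$, then satisfies (a).

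Otherwise, some $\rho>0$ has $\omega(\rho,1)=7\sqrt n$. Indeed, $\omega(\cdot,1)$ is concave and hence continuous on $(0,\infty)$. Splitting $\beta$ along $\ker R$ and its orthogonal complement shows that its limit at zero is at most $\sqrt n$. Apply Theorem 2 with this $\rho$ and $r=1$. Append an orthonormal basis of $V$ to $H$, and append the corresponding coordinates of $P_VA\beta$ to $D\beta$. Now $A=HD$, and
$$\|D\beta\|_1\le84\kappa\sqrt n\,R(\beta)/\rho+42\sqrt n\,\|A\beta\|. \tag{7}$$

It remains to show that $R(\hat\beta)\le\rho$. We use the quotient property of Gaussian matrices, as in Wojtaszczyk (2010) and Koehler et al. (2021). The set $K=\{A\beta:R(\beta)\le\rho,\ \|A\beta\|\le1\}$ is compact and convex. Applying (3) to $G^\top$ gives
$$\mathbb P\Big(\min_{\|z\|=1}\max_{\theta\in K}z^\top G\theta<3\sqrt n\Big)\le2\,\mathbb P\Big(\max_{\theta\in K}g^\top\theta-\|h\|\le3\sqrt n\Big)\le2e^{-9n/4}.$$
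The last step holds because $h\in\mathbb R^n$, so the variable there is $\sqrt2$-Lipschitz with mean at least $6\sqrt n$. Outside this event, $GK$ contains the centered ball of radius $3\sqrt n$. Also $\|y\|\le3\sqrt n$ with probability at least $1-e^{-2n}$. When both hold, $y=X\beta$ for some $\beta$ with $R(\beta)\le\rho$. Lemma 2 and (7) give (a).

Since $3e^{-2n}<1/2$, the events in (a) and in Definition 2 intersect. Let $\beta^\circ$ be an accurate solution at an outcome in the intersection. Then $\|A\beta^\circ\|\le2$, and (b) follows. □

Part (b) is a sparsity statement. By Maurey's sampling argument (Vershynin, 2018, Theorem 0.0.2), $Ha$ lies within $\|a\|_1/\sqrt k$ of a combination of $k$ atoms. Thus everything that $U$ learns is approximately $O(\kappa^2n)$-sparse in one dictionary. We give two consequences.

**Corollary 1 (Low-Rank Matrices).** *Let $\Sigma=I$, $\sigma=0$ and $m=k^2$. If a $\kappa$-regular $U\subset\mathbb R^{n\times m}$ learns every rank-one $k\times k$ matrix of unit Frobenius norm to accuracy $1/2$, then $\kappa^2n\ge cm/\log^2m$.*

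*Proof.* Let $L=168\kappa\sqrt n$, and let $H_j$ be the atoms from Theorem 4. Each such matrix $\beta$ satisfies $\langle\beta,\beta^\circ\rangle\ge1/2$, so $\max_j|\langle H_j,\beta\rangle|\ge1/(2L)$.

Take $\beta=uv^\top/k$ with independent uniform sign vectors $u,v$. Then $\langle H_j,\beta\rangle$ is a polynomial of degree two in the signs, with $L_2$-norm at most $1/k$. By Bonami's inequality, its $L_q$-norm is at most $q/k$ for $q\ge2$. With $q=2+\log N_0$, the expected maximum is at most $eq/k$. Hence $L\ge ck/\log m$. □

The nuclear norm recovers these matrices from $O(\sqrt m)$ samples (Chandrasekaran et al., 2012). No choice of groups and transforms in (2) comes close.

The second consequence uses a counting argument in the style of Alon et al. (1985).

**Lemma 3.** *Let $x_1,\dots,x_M$ be independent and uniform on $\{\pm m^{-1/2}\}^m$. Let $1\le N\le M/500$ and $k\le m/(500\log M)$. With probability at least $1-e^{-Mm/12}$, there are no $N$ vectors such that every $x_i$ is within $1/2$ of a linear combination of $k$ of them.*

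*Proof.* A vector within $1/2$ of $x_i$ has the same sign as $x_i$ in at least $3m/4$ coordinates. The supports of the $M$ combinations can be chosen in at most $N^{kM}\le e^{Mm/500}$ ways. Once they are fixed, the $Mm$ coordinates of the combinations are quadratic polynomials in $Nm+kM\le Mm/250$ real variables.

By Warren's theorem (see Alon, 1995), $P\ge\ell$ quadratic polynomials in $\ell$ variables have at most $(16eP/\ell)^\ell$ sign patterns, zeros included. Here this is at most $(4000e)^{Mm/250}$. A fixed pattern agrees with the random signs in at least three quarters of the positions with probability at most $e^{-Mm/8}$. A union bound finishes the proof. □

**Corollary 2 (Capacity).** *Let $\Sigma=I$ and $\sigma=0$. There are $O(m\log m)$ unit vectors such that every $\kappa$-regular $U\subset\mathbb R^{n\times m}$ that learns each of them to accuracy $1/4$ has $\kappa^2n\ge cm/\log m$.*

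*Proof.* Take $M=500N_0$ vectors satisfying Lemma 3 with $N=N_0$ and the largest admissible $k$. Put $L=168\kappa\sqrt n$. By Theorem 4(b) and Maurey's argument, each vector is within $1/2$ of a combination of $\lceil16L^2\rceil$ atoms. Hence $\lceil16L^2\rceil>m/(500\log M)$. □

In contrast, any $m$ linearly independent unit vectors are learned to accuracy $1/4$ from $O(\log m)$ samples. This follows from Corollary 3 below, with these vectors as the atoms. So the number of generic regressors that the model can learn from few samples is $m$, up to a logarithm, however large $t$ is.

## 5. Consistency

We now turn sparsity into guarantees for the Lasso. The first two lemmas follow known lines (Raskutti et al., 2010; Belloni et al., 2011). We prove them in the form we need.

Let $V\subset\mathbb R^m$ be a subspace of dimension $d$, and let $H$ be a dictionary of $N$ atoms. For $s>0$, put $\nu=\sqrt{2\log(2N)}+s$.

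**Lemma 4.** *Let $G$ have $k$ rows. The following inequalities hold for all $a\in\mathbb R^N$ and all $u\in V+Ha$, except with probabilities $2e^{-s^2/2}$ and $6e^{-s^2/2}$ respectively:*
$$|h^\top u|\le(\sqrt d+s)\|u\|+\nu\|a\|_1, \tag{8}$$
$$\|Gu\|+\nu\|a\|_1\ge(\sqrt k-\sqrt d-1-2s)\|u\|. \tag{9}$$

*Proof.* We have $u=P_Vu+P_{V^\perp}Ha$. Each of the bounds $\|P_Vh\|\le\sqrt d+s$ and $\|H^\top P_{V^\perp}h\|_\infty\le\nu$ fails with probability at most $e^{-s^2/2}$. Together they give (8).

For (9), apply (3) to the unit spheres of $V+\operatorname{range}H$ and of $\mathbb R^k$, with $\psi(u)=\nu\min\{\|a\|_1:u\in V+Ha\}$. When (8) holds, the auxiliary minimum is at least $\|g\|-\sqrt d-s$. Also $\|g\|>\sqrt k-1-s$ except with probability $e^{-s^2/2}$. □

**Lemma 5.** *Let $y=G\theta^*+\sigma\xi$ have $n'$ entries, and assume $\tau=(\sqrt d+3+2s)/\sqrt{n'}\le1/2$. Minimize*
$$\|y-G(v+Ha)\|+2\nu\|a\|_1$$
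*over any subset of $V\times\mathbb R^N$ that contains a fixed pair $(v^\circ,a^\circ)$. Put $E^\circ=\|v^\circ+Ha^\circ-\theta^*\|$ and $\mu=2\nu\|a^\circ\|_1/\sqrt{n'}$. With probability at least $1-11e^{-s^2/2}$, every minimizer satisfies*
$$\|\hat v+H\hat a-\theta^*\|\le(1+4\tau)E^\circ+12\sigma\tau+2\mu+4\sqrt{\sigma\mu}.$$

*Proof.* Condition on $\xi$, and rotate so that it points along the first coordinate. Write $b=\sigma\|\xi\|/\sqrt{n'}$, $u=\hat v+H\hat a-\theta^*$ and $E=\|u\|$. The residual is $\sigma\xi-Gu$.

Use the subspace $V+\operatorname{span}\theta^*$ in Lemma 4. Apply (8) to the first row of $G$, and (9) to the remaining rows. By the triangle inequality in $\mathbb R^2$, the minimum value divided by $\sqrt{n'}$ has square at least
$$(b-\tau E)_+^2+(1-\tau)^2E^2\ \ge\ b^2-2b\tau E+(1-\tau)^2E^2.$$

Now let $u^\circ=v^\circ+Ha^\circ-\theta^*$. Except with probability $3e^{-s^2/2}$, we have $b\le3\sigma/2$, $(Gu^\circ)_1\ge-sE^\circ$ and $\|Gu^\circ\|\le(\sqrt{n'}+s)E^\circ$. The objective at $(v^\circ,a^\circ)$, divided by $\sqrt{n'}$, then has square at most
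$$b^2+2b\tau E^\circ+2b\mu+\big((1+\tau)E^\circ+\mu\big)^2.$$
Comparing the two bounds and completing the square gives
$$(1-\tau)E\le(1+\tau)E^\circ+\mu+4b\tau+\sqrt{2b\mu}.$$
The claim follows because $\tau\le1/2$. □

Given a failure probability $0<\delta\le1/2$, we take $s=\sqrt{2\log(11/\delta)}$. Let $(X',y')$ denote $n'$ samples from the same model. We can now state the reduction.

**Theorem 5.** *Let $U\subset\mathbb R^{n\times m}$ be $\kappa$-regular. There is a matrix $\Phi$ with at most $Cm\log m$ columns, not depending on $\beta^*$ or $\sigma$, with the following property. Suppose that $U$ learns a normalized $(\beta^*,\sigma)$ to accuracy $\varepsilon\le1$, and that*
$$\eta=\kappa\sqrt{n\log(m/\delta)/n'}\le c.$$
*Then, with probability at least $1-\delta$, every solution $\hat a$ of the standard Lasso*
$$\min_a\ \|y'-X'\Phi a\|+2\nu\|a\|_1 \tag{10}$$
*satisfies*
$$\|A(\Phi\hat a-\beta^*)\|\le\varepsilon+C\big(\eta+\sqrt{\sigma\eta}\big).$$
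*The same error bound holds for the generalized Lasso $\min_\beta\|y'-X'\beta\|+2\nu\|D\beta\|_1$, with $D$ from Theorem 4.*

*Proof.* Take $H$ and $D$ from Theorem 4, and put $\Phi=A^+H$, where $A^+$ is the pseudoinverse. Then $A\Phi=H$. Apply Lemma 5 with $V=\{0\}$, $\theta^*=A\beta^*$ and $a^\circ=D\beta^\circ$. Here $E^\circ\le\varepsilon$, and both $\tau$ and $\mu$ are at most $C\eta$. For the generalized Lasso, restrict $a$ to $\operatorname{range}D$ and use $A=HD$. □

As in Xu et al. (2010), the loss in (10) is not squared. Its penalty requires no knowledge of $\sigma$, $\varepsilon$ or $\beta^*$. In particular, if a sequence of Lasso-like algorithms is consistent with $n$ samples, then (10) is consistent whenever $n'/(\kappa^2n\log m)\to\infty$, with $\delta\to0$ sufficiently slowly.

The generalized Lasso in Theorem 5 is itself of the form (2), with $p=2$, singleton groups and $t=O(\log m)$. This characterizes the best that the model can do.

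**Corollary 3 (Optimal Design).** *Let $\Sigma=I$, $\sigma=0$ and $0<\varepsilon\le1$, and let $S$ be a subset of the unit ball. Let $n_\varepsilon$ be the least $n$ for which some set (2) with $p\ge2$ learns every member of $S$ to accuracy $\varepsilon$. Let $L_\varepsilon$ be the infimum of those $L\ge1$ for which $S$ lies within $\varepsilon$ of $\{\beta:\|D\beta\|_1\le L\}$, for some factorization $I=HD$ through a dictionary of at most $N_0$ atoms. Then*
$$n_\varepsilon\ge cL_\varepsilon^2,\qquad n_{2\varepsilon}\le C\varepsilon^{-2}L_\varepsilon^2\log m.$$

*Proof.* The first inequality is Theorem 4(b). The second is Lemma 5 with $V=\{0\}$, $\delta=1/2$ and $a$ restricted to $\operatorname{range}D$. □

Theorem 5 compares the algorithms regressor by regressor, and its overhead grows as the additional error shrinks. There is no such growth for the usual worst-case rate over a ball $\{R\le\rho\}$. That rate is defined by the fixed-point condition below (see Lecué & Mendelson, 2013).

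**Theorem 6.** *Let $R$ be $\kappa$-regular, and let $0<r\le\sigma$ satisfy $\sigma\,\omega(\rho,r)\le r^2\sqrt n$. There is a Lasso on at most $Cm\log m$ linear features, of which at most $36nr^2/\sigma^2$ are unpenalized, with the following property. If $n'\ge C\kappa^2n\log(m/\delta)$ and $R(\beta^*)\le\rho$, then its error is at most $r+\sigma/\sqrt n$ with probability at least $1-\delta$.*

*Proof.* Take $V,H,D$ from Theorem 2. The features are obtained by applying $A^+$ to a basis of $V$, left unpenalized, and to the atoms of $H$. Use Lemma 5 with $v^\circ=P_VA\beta^*$ and $a^\circ=D\beta^*$. Then
$$E^\circ=0,\qquad d\le36nr^2/\sigma^2,\qquad\|a^\circ\|_1\le12\kappa r^2\sqrt n/\sigma.$$
For large $C$, we get $\tau\le1/2$, $12\sigma\tau\le r/3+\sigma/\sqrt n$ and $\mu\le r^2/(144\sigma)$. These bounds give the claim. □

Finally, we show that the additional error in Theorem 5 cannot be removed.

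**Theorem 7.** *Let $m$ be large and $2\le K\le m$. In dimension $m+K$, take $\Sigma=I$ and $\sigma=0$. There are a finite subset $S$ of the unit ball and a set $U$ of the form (2), with $p=2$ and $n\le C(K+\log m)$, such that:*

*(a) $U$ learns every member of $S$ to accuracy $0$.*

*(b) For every $\Phi$ with at most $cKm$ columns, there is a $\beta^*\in S$ for which the Lasso (10), with $n'=\lfloor cm/\log m\rfloor$ samples and any penalty level, always has a solution of error at least*
$$\frac{c}{K^{3/2}\sqrt{n'}\,\log m}.$$

When $K$ is a power of $\log m$, this matches the noiseless bound of Theorem 5 up to logarithmic factors.

*Proof.* Let $m_1=\lfloor c_1m\rfloor$ for a small constant $c_1$. Draw independent $m\times m$ matrices $B_1,\dots,B_K$ as follows. The first $m_1$ columns of $B_i$ are uniform on $\{\pm m^{-1/2}\}^m$. The others are orthonormal and orthogonal to them.

With high probability, all singular values of all $B_i$ lie in $[1/2,2]$ (Vershynin, 2018, Theorem 4.6.1). Put $D_i=B_i^{-1}$. By Hoeffding's inequality and a union bound over at most $m^4$ events, with high probability
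$$\|D_lx\|_\infty\le7\sqrt{\log m/m}$$
for every sign column $x$ of $B_i$ and every $l\ne i$. Fix matrices with these properties whose $M=Km_1$ sign columns also satisfy Lemma 3, with the largest admissible $N$ and $k$.

Write vectors as $(z,x)\in\mathbb R^K\times\mathbb R^m$. Set $\gamma=1/(mK^{3/2})$, $\varepsilon_0=1/(7K^{3/2}\sqrt{m\log m})$ and $\ell_l(z)=\sum_{i\ne l}z_i$. Define
$$R(z,x)=\sum_{l=1}^K\sum_{j=1}^m\max\big\{|(D_lx)_j|,\ \gamma|\ell_l(z)|\big\}.$$
Since $2\max\{|a|,|b|\}=|a+b|+|a-b|$, this is a generalized Lasso penalty, and hence the seminorm of a set (2). Let $S$ consist of the vectors $\frac12(e_i,\varepsilon_0x)$, where $e_i$ is the $i$th coordinate vector and $x$ is a sign column of $B_i$.

To prove (a), fix such a vector $\beta^*$. At $\beta^*$, the second argument attains each maximum with $l\ne i$, and the first argument attains each maximum with $l=i$. Moreover, $D_ix$ has a single nonzero entry. Bounding each maximum below by that argument gives, for every $v=(z',x')$,
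$$R(\beta^*+v)-R(\beta^*)\ge-m\gamma K^{3/2}\|z'\|+\|D_ix'\|_1-2\|D_ix'\|_\infty\ge\|D_ix'\|_1-5\|v\|.$$
Apply (9) with $s=3$, $V=\mathbb R^K\times\{0\}$, and the columns of $B_i$ as atoms in the second block. With probability more than $1/2$, for all $v$,
$$\|Xv\|+\nu R(\beta^*+v)-\nu R(\beta^*)\ge(\sqrt n-\sqrt K-7-5\nu)\|v\|.$$
The coefficient is positive when $n$ is a large multiple of $K+\log m$. Then $\beta^*$ is the unique solution of (1) with $\nu U$.

To prove (b), project the columns of $\Phi$ onto the second block and apply Lemma 3. Some $\beta^*\in S$ is farther than $\varepsilon_0/4$ from every combination of $n'$ columns of $\Phi$. But (10) always has a solution with at most $n'$ nonzero entries, namely a basic solution of the linear program that minimizes $\|a\|_1$ among vectors with an optimal fit. □

## 6. Conclusions

Under Gaussian design and at fixed accuracy, every uncertainty set in the unified robust model is matched by the standard Lasso on a near-linear number of features, at a logarithmic cost in samples. Groups, overlaps and additional transforms can therefore save logarithmic factors, and they can help at high precision. They cannot capture structures such as low rank, which are not sparse in any small dictionary.

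Our features depend on the covariance, and we have proved their existence without analyzing the cost of computing them. It remains open whether exactly $m$ features suffice, which would make the reduction a change of variables.
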